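\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\SC}{\mathfrak{X}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Mixing with Polynomial Constants:\\
Entropy Factorization via Nash Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Liu and Vigoda proved that the Glauber dynamics of a totally-connected,
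$\eta$-spectrally independent spin system with marginals at least $b$ and maximum degree
$\Delta$ mixes in $O(C_1n\log n)$ steps, where $C_1=(\Delta/b)^{O(1+\eta/b^2)}$. Later work
replaced $b^2$ by $b$ and removed the degree, but the constant remained exponential in $1/b$.
We show that it is polynomial. On every graph one can take
$C_1=(\min\{\Delta,1+\eta\}/b)^{O(1+\eta)}$, and without hard constraints one can take
$C_1=b^{-O(1+\eta)}$, which is best possible up to the constant in the exponent. For Markov
random fields whose subsystems on $\lceil2\eta\rceil$ vertices have a constant spectral gap, we
obtain $C_1=O_\eta(\Delta^{\eta}\log(1/b))$. For an arbitrary local spectral expander, we show
that the Alev--Lau bound on the spectral gap of the down-up walk also bounds its log-Sobolev
constant, up to one logarithmic factor.

The proof has two parts. The first shows that every spectrally independent distribution
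factorizes entropy into random blocks of density $\theta$ with constant
$O_\eta(\theta^{-1-\eta}\log(1/b))$. The exponent is the same as for variance, and the logarithm
is necessary. This follows from a Nash inequality, which in turn comes from the monotonicity of a
Rayleigh quotient along the levels of a simplicial complex. The second part passes from sparse
random blocks to single vertices by swapping clusters between two independent samples.
\end{abstract}

\noindent\textbf{Keywords.} Glauber dynamics, spectral independence, entropy factorization,
log-Sobolev inequality, Nash inequality, high-dimensional expanders.

\section{Introduction}

This paper shows that small marginal probabilities cost only a polynomial factor when spectral
independence is used to prove optimal mixing of the Glauber dynamics. The general bounds known so
far lose an exponential factor.

A spin system assigns one of $q$ spins to each vertex of an $n$-vertex graph, with probability
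proportional to a product of vertex and edge weights. The Glauber dynamics samples from it by
repeatedly resampling the spin of a random vertex. Anari, Liu and Oveis Gharan~\cite{ALO20}
introduced spectral independence as a criterion for rapid mixing of this chain. It asks that the
matrix of pairwise influences have largest eigenvalue at most $\eta$, under every conditioning.
Together with the local-to-global theorem of Alev and Lau~\cite{AL20}, it leads to polynomial
mixing times.

Chen, Liu and Vigoda~\cite{CLV21} obtained the optimal order $n\log n$ from this criterion. If the
graph has maximum degree $\Delta$ and all nonzero conditional marginals are at least $b$, they
prove approximate tensorization of entropy with constant
\[
C_1=(\Delta/b)^{O(1+\eta/b^2)},
\]
and hence mixing in $O(C_1n\log n)$ steps. They ask whether this constant can be improved. Blanca,
Caputo, Chen, Parisi, \v{S}tefankovi\v{c} and Vigoda~\cite{BCCPSV22} lowered it to
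$(\Delta/b)^{O(1+\eta/b)}$. Recently Guo and Pan~\cite{GP26} removed the dependence on $\Delta$,
even for factorization into arbitrary blocks. Their constant is $b^{-O(q(1+\eta/b))}$ for systems
without hard constraints, and their argument gives a much larger one when hard constraints are
present.

All three bounds are exponential in $1/b$. This matters because $b$ is often small: it is at most
$1/q$ if $q$ spins are feasible at a vertex, and it decreases with the strength of the external
field. For variance no such loss occurs. Jain, Pham and Vuong~\cite{JPV22} prove a spectral gap
of order $\Delta^{-O(1+\eta)}/n$ from local spectral expansion, with no assumption on marginals.
For entropy, the loss has been avoided by using more information about the model. Examples are
spectral independence under external fields~\cite{AJKPV22,CE22,CFYZ22} and the entropic
independence estimates recently developed for colorings~\cite{Boban26,HT26}.

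We remove $1/b$ from the exponent under the original hypotheses, and we need no bound on the
degree. The following is a simplified form of the main result. The constants in $O(\cdot)$ are
absolute.

\begin{theorem}\label{thm:intro}
Consider a totally-connected spin system on a graph with $n$ vertices and maximum degree
$\Delta\ge1$. Suppose that it is $\eta$-spectrally independent and $b$-marginally bounded, with
$b\le1/2$. Then its Glauber dynamics has mixing time at most
\[
\Bigl(\frac{\min\{\Delta,1+\eta\}}{b}\Bigr)^{O(1+\eta)}\,n\log n .
\]
If there are no hard constraints, the mixing time is at most $b^{-O(1+\eta)}\,n\log n$.
\end{theorem}

Our subject is the general criterion. For the hard-core model and for colorings, the specialized
works just cited give constants independent of the degree, and we do not improve on those.

\subsection{Results for General Spin Systems}

Let $\mu$ be a distribution on $[q]^V$, where $|V|=n$. Its support $\Omega$ is the set of
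\emph{feasible} configurations, and $\Omega_v$ is the set of spins that $v$ takes with positive
probability. A \emph{pinning} of $\mu$ with free set $S\subseteq V$ is the law of $\mu$
conditioned on an assignment of positive probability to $V\setminus S$. The case $S=V$ is
included. We call $\mu$ \emph{totally-connected} if the support of every pinning is connected
under changes of one spin.

\begin{definition}[Marginal Bound]
For $b\in(0,1]$, the distribution $\mu$ is \emph{$b$-marginally bounded} if, in every pinning,
every spin at every vertex has probability either $0$ or at least $b$.
\end{definition}

\begin{definition}[Spectral Independence]
For $\eta\ge0$, the distribution $\mu$ is \emph{$\eta$-spectrally independent} if every pinning
$\nu$ and all functions $\phi_v:[q]\to\mathbb{R}$ satisfy
\begin{equation}\label{eq:SI}
\Var_\nu\Bigl(\sum_v\phi_v(x_v)\Bigr)\le(1+\eta)\sum_v\Var_\nu\bigl(\phi_v(x_v)\bigr).
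\end{equation}
\end{definition}

This is the notion used in \cite{CGSV21,CLV21,BCCPSV22,GP26}. Indeed, the influence matrix
$\Psi$ is self-adjoint for the inner product weighted by the marginals, and its quadratic form is
$\sum_{u\ne v}\Cov_\nu(\phi_u,\phi_v)$. So \eqref{eq:SI} says that $\lambda_{\max}(\Psi)\le\eta$.

We write $\mu_Sf$, $\Var_Sf$ and $\Ent_Sf$ for the mean, variance and entropy of $f$ given the
spins outside $S$. Put $\DD(g)=\sum_v\mu[\Var_vg]$, so that $\DD/n$ is the Dirichlet form of the
Glauber dynamics. We will prove the log-Sobolev inequality
\begin{equation}\label{eq:LS}
\Ent(g^2)\le C_1\,\DD(g)\qquad\text{for all }g:\Omega\to\mathbb{R}.
\end{equation}
By Fact~\ref{fact:mixing}, it implies approximate tensorization of entropy with constant $C_1$,
the modified log-Sobolev inequality with constant $1/(C_1n)$, and, for $b\le 1/2$,
\begin{equation}\label{eq:mix}
T_{\mathrm{mix}}(\varepsilon)\le
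\Bigl\lceil C_1n\Bigl(\log n+\log\log\frac1b+\log\frac1{2\varepsilon^2}\Bigr)\Bigr\rceil .
\end{equation}
Throughout the paper,
\[
L=\log\frac{8(1+\eta)}{b^2}.
\]

A \emph{spin system} on $G=(V,E)$ is a distribution
\[
\mu(x)\propto\prod_{v\in V}\lambda_v(x_v)\prod_{uv\in E}A_{uv}(x_u,x_v)
\]
with nonnegative weights, which may vary over vertices and edges. An edge $uv$ is \emph{hard} if
$A_{uv}$ vanishes somewhere on $\Omega_u\times\Omega_v$. The \emph{hard degree} $d$ is the maximum
degree of the graph $H$ on $V$ formed by the hard edges. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\mu$ be a totally-connected spin system on an arbitrary graph, with maximum degree $\Delta$
and hard degree $d$. If $\mu$ is $b$-marginally bounded and $\eta$-spectrally independent, then
\eqref{eq:LS} holds with
\[
C_1=\frac{72(1+\eta)L}{b^8}\Bigl(\frac{6(d+1)}{b^6}\Bigr)^{\eta}.
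\]
Moreover, $d\le\min\{\Delta,(1+\eta)/b^3\}$.
\end{theorem}

The powers of $1/b$ account for bottlenecks among a few vertices. On graphs of bounded degree we
can separate their effect, and what remains is logarithmic. Call $\mu$ a \emph{Markov random
field} on $G$ if, in every pinning with free set $S$, the components of $G[S]$ are independent.
This allows interactions among more than two vertices. Let $\Lambda\in[1,\infty]$ be the least
constant such that every pinning $\nu$ with at most $\lceil2\eta\rceil$ free vertices satisfies
$\Var_\nu g\le\Lambda\sum_{v\text{ free}}\nu[\Var_vg]$ for all $g$.

\begin{theorem}\label{thm:mrf}
Let $\mu$ be a Markov random field on a graph of maximum degree $\Delta$, with $\Lambda<\infty$.
If $\mu$ is $b$-marginally bounded and $\eta$-spectrally independent, then \eqref{eq:LS} holds
with
\[
C_1=252\,(1+\eta)\,L\,\Lambda\,\bigl(22(\Delta+1)\bigr)^{\eta}.
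\]
\end{theorem}

We have $\Lambda=1$ when $\eta\le1/2$, and $\Lambda\le b^{-2\lceil2\eta\rceil-1}$ whenever $\mu$ is
totally-connected (Lemma~\ref{lem:fiber}). Theorem~\ref{thm:mrf} is an entropy counterpart of the
spectral gap bound in \cite{JPV22}.

The main step towards Theorem~\ref{thm:main} involves no graph. Let $\E_\theta$ denote
expectation over a random set $S\subseteq V$ containing each vertex independently with
probability $\theta$.

\begin{theorem}\label{thm:block}
Let $\mu$ be any $b$-marginally bounded, $\eta$-spectrally independent distribution on $[q]^V$.
For all $\theta\in(0,1)$ and all $f:\Omega\to\mathbb{R}_{\ge0}$,
\[
\Ent f\le\frac{3(1+\eta)L}{\theta^{1+\eta}}\;\E_\theta\,\mu[\Ent_Sf].
\]
\end{theorem}

The best earlier constant we know of is $\theta^{-1-\eta/b}$ \cite[Lemma~2.2]{GP26}, which
refines \cite{CLV21,BCCPSV22}. The next proposition says in what sense our bounds are optimal.

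\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] For all $\eta\ge1$ and $b\le1/32$ there are $b$-marginally bounded, $\eta$-spectrally
independent Ising models, with $n$ arbitrarily large, whose Glauber dynamics has spectral gap at
most $6(1+\eta)(32b)^{(1+\eta)/4}/n$.
\item[(ii)] For integer $\eta$, the exponent $1+\eta$ in Theorem~\ref{thm:block} cannot be
lowered, even when $b=1/2$.
\item[(iii)] There are spin systems on paths with $\eta=1/2$, $\Lambda=1$ and $b$ arbitrarily
small for which the best constant in \eqref{eq:LS}, and the best constant in
Theorem~\ref{thm:block} at $\theta=1/2$, are at least $\frac17\log(1/b)$.
\end{enumerate}
\end{proposition}

\begin{remark}
Let $\eta\ge1$ and let $b$ be below an absolute constant. By (i) and Theorem~\ref{thm:main}, the
worst-case value of $C_1$ is $b^{-\Theta(\eta)}$ over systems without hard constraints. It is
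also $b^{-\Theta(\eta)}$ over all totally-connected systems as long as $\eta\le b^{-O(1)}$. We
have not optimized the absolute constants.
\end{remark}

\subsection{Result for General Simplicial Complexes}

Let $\SC$ be a pure simplicial complex whose facets have $n$ elements, and let $\pi$ be a positive
probability distribution on its facets. Let $\SC(k)$ be the set of faces of size $k$, and let
$\pi_k$ be the law of a uniform $k$-subset of a facet drawn from $\pi$. The \emph{link} of a face
$\tau$ has facets $\sigma\setminus\tau$ for $\sigma\supseteq\tau$, with the conditional law
$\pi_\tau$. The \emph{local walk} $P_\tau$ moves from an element $i$ of the link to a uniform
element of a random facet of the link of $\tau\cup\{i\}$. The complex is a
\emph{$(\zeta_0,\dots,\zeta_{n-2})$-local spectral expander} if $\lambda_2(P_\tau)\le\zeta_k$ for
all $\tau\in\SC(k)$. It is \emph{$b$-marginally bounded} if every element of every link belongs to
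a random facet of that link with probability at least $b$. The \emph{down-up walk} $P^\vee$
deletes a uniform element of the current facet and draws a new facet from $\pi$ conditioned on
containing the rest. Its Dirichlet form is $\EE^\vee(g)=\langle g,(I-P^\vee)g\rangle_\pi$.

Alev and Lau~\cite{AL20}, building on Kaufman and Oppenheim~\cite{KO18}, showed that $P^\vee$ has
spectral gap at least $\frac1n\prod_k(1-\zeta_k)$. Cryan, Guo and Mousa~\cite{CGM19} asked for a
local criterion for log-Sobolev inequalities. One answer is local contraction of
entropy~\cite{GM20,CLV21}. When this is deduced from spectral information as in \cite{CLV21},
each factor $1-\zeta_k$ is either replaced by $1-4\zeta_k/b^2$ or divided by a logarithm. We keep
the product of Alev and Lau and lose a logarithm only once.

\begin{theorem}\label{thm:complex}
Let $(\SC,\pi)$ be a $b$-marginally bounded $(\zeta_0,\dots,\zeta_{n-2})$-local spectral expander,
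where $n\ge2$ and $0\le\zeta_k<1$. Put $\eta=\max_k(n-k-1)\zeta_k$. Then for all
$g:\SC(n)\to\mathbb{R}$,
\[
\frac1{42L}\cdot\frac1n\prod_{k=0}^{n-2}(1-\zeta_k)\cdot\Ent_\pi(g^2)\le\EE^\vee(g).
\]
\end{theorem}

Here $L\le\log(8n/b^2)$ always. As an example, take any distribution on $[q]^V$ whose complex
(see Section~\ref{sec:outline-nash}) has $\zeta_k\le\min\{\eta/(n-k-1),1-\delta\}$ with $\eta$ and
$\delta>0$ fixed, and suppose that $b\ge n^{-O(1)}$. Theorem~\ref{thm:complex} and
Fact~\ref{fact:mixing} show that the Glauber dynamics mixes in $O(n^{1+\eta}\log^2n)$ steps. The
spectral gap bound of \cite{AL20} gives $O(n^{2+\eta}\log n)$.

\section{Proof Outline}\label{sec:outline}

The proofs in \cite{CLV21,BCCPSV22,GP26} pin vertices one at a time and bound the fraction of
entropy lost at each step. That bound compares the entropy of one spin with its variance, which
costs a power of $1/b$. The fractions compound, so this cost ends up in the exponent. We use that
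comparison only until a fraction $b^2/(8(1+\eta))$ of the vertices has been pinned. For the rest
of the process we follow an $L^2$ quantity whose decay is controlled by $\eta$ alone.

\subsection{Simplicial Complexes and Nash Inequalities}\label{sec:outline-nash}

Call $(\SC,\pi)$ an \emph{$(\eta,b)$-complex} if it is $b$-marginally bounded and is a local
spectral expander with $\zeta_k=\eta/(n-k-1)$. Its links are then $(\eta,b)$-complexes too. A
distribution $\mu$ on $[q]^V$ defines a complex with facets $\{(v,x_v):v\in V\}$, $x\in\Omega$,
whose down-up walk is the Glauber dynamics. If $\mu$ is $\eta$-spectrally independent, this
complex has $\lambda_2(P_\tau)\le\eta/(n-|\tau|-1)$ for all $|\tau|\le n-2$
\cite[Theorem~8]{CGSV21}. If $\mu$ is also $b$-marginally bounded, it is thus an
$(\eta,b)$-complex.

Let $h\ge0$ be a nonzero function on facets. For $\tau\in\SC(k)$, let $h^{(k)}(\tau)$ be the
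conditional mean of $h$ over facets containing $\tau$. For $s\in[0,1]$ define
\[
N_k=\pi_k\bigl[(h^{(k)})^2\bigr],\qquad
N(s)=\sum_{k=0}^n\binom nks^k(1-s)^{n-k}N_k,\qquad
\psi(s)=\log\frac{N(1)}{N(s)}.
\]
By Jensen's inequality, $0<\pi(h)^2=N_0\le N_1\le\dots\le N_n=\pi(h^2)$. In particular
$\psi(0)=\log(\pi(h^2)/\pi(h)^2)$. For the complex of a distribution $\mu$,
\[
N(1-\theta)=\E_\theta\,\mu\bigl[(\mu_Sh)^2\bigr].
\]

\begin{lemma}[Nash Inequalities]\label{lem:nash}
Let $(\SC,\pi)$ be an $(\eta,b)$-complex and let $h\ge0$ be nonzero.
\begin{enumerate}
\item[(a)] For every $\theta\in(0,1)$, we have
$\psi(0)\le3(1+\eta)L\,\theta^{-1-\eta}\,\psi(1-\theta)$.
\item[(b)] If the complex is also a local spectral expander with parameters $\zeta_k\in[0,1)$,
then
\[
\pi(h^2)\,\psi(0)\le\frac{2Ln}{\prod_k(1-\zeta_k)}\,\EE^\vee(h).
\]
\end{enumerate}
\end{lemma}

Part (a) yields Theorem~\ref{thm:block} when it is applied to tensor powers of $\mu$. Part (b)
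yields a log-Sobolev inequality through the following form of the truncation argument of Bakry,
Coulhon, Ledoux and Saloff-Coste~\cite{BCLS95}.

\begin{lemma}\label{lem:slice}
Let $\pi$ be a distribution on a finite set, and let $\EE(g)=\sum_{x,y}c(x,y)(g(x)-g(y))^2$ with
$c\ge0$. Suppose that $\pi(h^2)\log(\pi(h^2)/\pi(h)^2)\le C\EE(h)$ for all $h\ge0$ with
$\pi(h)>0$. Then $\Ent_\pi(g^2)\le21\,C\EE(g)$ for all $g$.
\end{lemma}

\subsection{Random Blocks and Single Vertices}

As in \cite{CLV21}, it remains to compare a sparse random block with single vertices. If the
degree is unbounded, the block need not split into small components of $G$. Instead we split the
disagreement set of two independent samples into small random clusters.

\begin{lemma}\label{lem:compare}
Let $\mu$ be a totally-connected, $b$-marginally bounded spin system of hard degree $d$, and let
$\theta=b^6/(6(d+1))$. Then for all $g$,
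\[
\E_\theta\,\mu[\Ent_S(g^2)]\le\frac4{b^2(d+1)}\,\DD(g).
\]
\end{lemma}

For Markov random fields we bound $\psi$ directly, which avoids a second logarithm.

\begin{lemma}\label{lem:halve}
Under the hypotheses of Theorem~\ref{thm:mrf}, let $\theta=1/(8e(\Delta+1))$. Then every nonzero
$h\ge0$ satisfies $\mu(h^2)\,\psi(1-\theta)\le4\theta\Lambda\,\DD(h)$.
\end{lemma}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:intro}]
Apply Theorem~\ref{thm:block} to $f=g^2$ with $\theta=b^6/(6(d+1))$, and then apply
Lemma~\ref{lem:compare}. This gives the stated $C_1$.

Clearly $d\le\Delta$. That spectral independence bounds the hard degree was observed in
\cite[Lemma~3.2]{GP26}; here is a short proof. Fix $v$ and $a\in\Omega_v$. Let $u_1,\dots,u_m$ be
the neighbors of $v$ that have a spin $c_j\in\Omega_{u_j}$ with $A_{vu_j}(a,c_j)=0$, and let
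$F=\sum_j\one\{x_{u_j}=c_j\}$. Then $\mu(F)\ge mb$, while $F=0$ on the event $\{x_v=a\}$, whose
probability is at least $b$. By \eqref{eq:SI},
\[
b\,\mu(F)^2\le\Var F\le(1+\eta)\,\mu(F).
\]
Hence $m\le(1+\eta)/b^2$. Summing over the at most $1/b$ values of $a$ gives $d\le(1+\eta)/b^3$.
Theorem~\ref{thm:intro} now follows from \eqref{eq:mix}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mrf}]
Lemmas~\ref{lem:nash}(a) and~\ref{lem:halve} give the hypothesis of Lemma~\ref{lem:slice} for
$\EE=\DD$, with $C=12(1+\eta)L\Lambda\,(8e(\Delta+1))^\eta$. Finally, $8e<22$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
The complex is an $(\eta,b)$-complex. Combine Lemmas~\ref{lem:nash}(b) and~\ref{lem:slice}.
\end{proof}

\subsection{Organization}

Section~\ref{sec:prelim} contains standard facts. Section~\ref{sec:single} proves
Lemmas~\ref{lem:compare} and~\ref{lem:halve}, and Section~\ref{sec:nash} proves
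Lemma~\ref{lem:nash}. Theorem~\ref{thm:block} and Lemma~\ref{lem:slice} are proved in
Section~\ref{sec:entropy}, and Proposition~\ref{prop:sharp} in Section~\ref{sec:sharp}.
Section~\ref{sec:open} lists two questions.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, and $\Ent_\pi f=\pi(f\log f)-\pi(f)\log\pi(f)$. For $f\ge0$ with
$\pi(f)>0$ we use the standard inequalities
\begin{equation}\label{eq:elem}
\Var_\pi\sqrt f\;\le\;\Ent_\pi f\;\le\;\pi(f)\log\frac{\pi(f^2)}{\pi(f)^2}
\;\le\;\frac{\Var_\pi f}{\pi(f)}.
\end{equation}
We also use Rothaus's inequality~\cite{Rot85}, valid for every real function $g$:
\begin{equation}\label{eq:rothaus}
\Ent_\pi(g^2)\le\Ent_\pi\bigl((g-\pi(g))^2\bigr)+2\Var_\pi g .
\end{equation}

\begin{fact}[see \cite{CGM19,CLV21}]\label{fact:mixing}
Suppose that $\rho\Ent_\pi f\le\sum_{\tau\in\SC(n-1)}\pi_{n-1}(\tau)\Ent_{\pi_\tau}f$ for all
$f\ge0$. Then the spectral gap and the modified log-Sobolev constant of $P^\vee$ are at least
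$\rho$, and
$T_{\mathrm{mix}}(\varepsilon)\le
\lceil\rho^{-1}(\log\log\frac1{\pi_{\min}}+\log\frac1{2\varepsilon^2})\rceil$.
\end{fact}

By the first inequality in \eqref{eq:elem}, the hypothesis holds whenever
$\rho\Ent_\pi(g^2)\le\EE^\vee(g)$ for all $g$. For the Glauber dynamics with $\rho=1/(C_1n)$, the
hypothesis is approximate tensorization, $\Ent f\le C_1\sum_v\mu[\Ent_vf]$. Since
$\mu_{\min}\ge b^n$, we obtain \eqref{eq:mix}.

\begin{lemma}\label{lem:count}
In a graph of maximum degree at most $d$, let $W$ contain each vertex independently with
probability $1/(d+1)$. Every nonempty connected set $U$ is a component of $W$ with probability at
least $(e(d+1))^{-|U|}$. Consequently, for each vertex $v$,
\[
\sum_{U\ni v\text{ connected}}(e(d+1))^{-|U|}\le\frac1{d+1}.
\]
\end{lemma}

\begin{proof}
The set $U$ has at most $d|U|$ outside neighbors, and $(1-\frac1{d+1})^d\ge1/e$. For different
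$U\ni v$ the events are disjoint, and each implies $v\in W$.
\end{proof}

For $x\in\Omega$ and $D\subseteq V$, let $\Omega_D^x$ be the set of feasible configurations that
agree with $x$ outside $D$. Given $g$, put $Q_u(z)=\sum_{z'\in\Omega^z_{\{u\}}}(g(z)-g(z'))^2$.

\begin{lemma}\label{lem:fiber}
Let $\mu$ be totally-connected and $b$-marginally bounded.
\begin{enumerate}
\item[(a)] We have $|\Omega_D^x|\le b^{-|D|}$, and $\mu(x)\le b^{-|D|}\mu(z)$ for all
$z\in\Omega_D^x$.
\item[(b)] If $x'\in\Omega_D^x$, then
$(g(x)-g(x'))^2\le b^{-|D|}\sum_{z\in\Omega_D^x}\sum_{u\in D}Q_u(z)$.
\item[(c)] We have $\mu(Q_u)\le\frac2b\,\mu[\Var_ug]$ and $\Lambda\le b^{-2\lceil2\eta\rceil-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Revealing the spins of $D$ one by one shows that each element of $\Omega_D^x$ has conditional
probability at least $b^{|D|}$. This gives (a). For (b), apply Cauchy--Schwarz along a simple path
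from $x$ to $x'$ in $\Omega_D^x$. The first claim in (c) holds because resampling $u$ moves $z$ to
each $z'\in\Omega^z_{\{u\}}$ with probability at least $b$. Finally, if a pinning $\nu$ has $k$
free vertices, then these bounds give
$\Var_\nu g\le\frac12b^{-2k}\sum_u\nu(Q_u)\le b^{-2k-1}\sum_u\nu[\Var_ug]$, where $u$ ranges over
the free vertices.
\end{proof}

\section{Single-Site Bounds via Sparse Random Blocks}\label{sec:single}

We first prove Lemma~\ref{lem:compare}. Write $A_{vu}(c,a)=A_{uv}(a,c)$, and put $A_{uv}\equiv1$
for non-edges. A configuration in $\prod_v\Omega_v$ is feasible exactly when no hard edge has
weight zero. Call two vertex sets \emph{separated} if they are disjoint and no hard edge joins
them.

A \emph{polymer} is a triple $\gamma=(U,\alpha,\alpha')$, where $U$ is nonempty and connected in
$H$, and $\alpha,\alpha'\in\prod_{u\in U}\Omega_u$. We put $|\gamma|=|U|$. The polymer is
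\emph{admissible at} $z\in\Omega$ if overwriting $z$ on $U$ by $\alpha$ gives a feasible
configuration, and so does overwriting it by $\alpha'$. Admissible overwrites on pairwise
separated sets can be made simultaneously without losing feasibility. For polymers
$\gamma=(U,\alpha,\alpha')$ and $\delta=(U',\beta,\beta')$ on separated sets, define
\[
I(\gamma,\delta)=\sum_{u\in U,\,w\in U'}\log
\frac{A_{uw}(\alpha_u,\beta_w)\,A_{uw}(\alpha'_u,\beta'_w)}
{A_{uw}(\alpha_u,\beta'_w)\,A_{uw}(\alpha'_u,\beta_w)} .
\]
All these weights are positive. If the sets are not separated, put $I(\gamma,\delta)=0$.

A \emph{cluster} $\Gamma$ is a nonempty set of polymers on pairwise separated sets. Let
$D(\Gamma)$ be the union of these sets, and let
\[
t(\Gamma)=\sum_{\mathcal T}\;\prod_{\gamma\delta\in\mathcal T}|I(\gamma,\delta)|,
\]
where $\mathcal T$ ranges over trees with vertex set $\Gamma$. Thus $t(\Gamma)=1$ for a single
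polymer. A cluster is admissible at $z$ if all its polymers are. Let $\mathcal K(x)$ be the set of
clusters admissible at $x$ in which every polymer has $\alpha=x_U$. For $\Gamma\in\mathcal K(x)$,
let $x^\Gamma\in\Omega$ be the result of writing all the assignments $\alpha'$ into $x$.

The first lemma below bounds entropy by cluster moves. The second shows that large clusters have
little weight.

\begin{lemma}\label{lem:swap}
For every $S\subseteq V$ and every $g$,
\[
\mu[\Ent_S(g^2)]\le\frac2b\sum_{x\in\Omega}\mu(x)
\sum_{\substack{\Gamma\in\mathcal K(x)\\ D(\Gamma)\subseteq S}}
|D(\Gamma)|\,t(\Gamma)\,\bigl(g(x)-g(x^\Gamma)\bigr)^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:trees}
Let $\xi=b^4/(e(d+1))$. For all $z\in\Omega$ and $u\in V$,
\[
\sum_{\substack{\Gamma\text{ admissible at }z\\ u\in D(\Gamma)}}
\xi^{|D(\Gamma)|}\,t(\Gamma)\le\frac1{d+1}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
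Average Lemma~\ref{lem:swap} over $S$. A cluster with $D=D(\Gamma)$ is counted with probability
$\theta^{|D|}$. By Lemma~\ref{lem:fiber}(a) and (b),
\[
\mu(x)\bigl(g(x)-g(x^\Gamma)\bigr)^2\le b^{-2|D|}\sum_{z\in\Omega_D^x}\mu(z)\sum_{u\in D}Q_u(z).
\]
The pair $(z,\Gamma)$ determines $x$. Also, $\Gamma$ is admissible at $z$, because every hard edge
leaving one of its polymers ends outside $D$, where $z$ agrees with $x$. Since
$|D|(\theta/b^2)^{|D|}\le(2\theta/b^2)^{|D|}\le\xi^{|D|}$, we get
\begin{align*}
\E_\theta\,\mu[\Ent_S(g^2)]
&\le\frac2b\sum_{z\in\Omega}\mu(z)\sum_{u\in V}Q_u(z)
\sum_{\substack{\Gamma\text{ admissible at }z\\ u\in D(\Gamma)}}\xi^{|D(\Gamma)|}\,t(\Gamma)\\
&\le\frac2{b(d+1)}\sum_{u\in V}\mu(Q_u)&&\text{(Lemma~\ref{lem:trees})}\\
&\le\frac4{b^2(d+1)}\,\DD(g)&&\text{(Lemma~\ref{lem:fiber}(c))}.\qedhere
\end{align*}
\end{proof}

\subsection{Proofs of the Cluster Lemmas}

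The coupling in the next proof is a single-cluster update in the sense of Wolff~\cite{Wol89},
applied to a pair of samples as in Sheffield's cluster swapping~\cite{She05}.

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Order $V$, and for $v\in S$ let $T_v=\{u\in S:u\ge v\}$. The chain rule for entropy gives
\begin{equation}\label{eq:chain}
\mu[\Ent_S(g^2)]=\sum_{v\in S}\mu\bigl[\Ent_{T_v}\bigl(\mu_{T_v\setminus\{v\}}(g^2)\bigr)\bigr].
\end{equation}
Fix $v$ and a pinning $\nu$ with free set $T_v$. Let $p$ be the law of $x_v$ under $\nu$, and let
$F(a)=\nu(g^2\mid x_v=a)$ on the support of $p$. The corresponding entropy in \eqref{eq:chain} is
$\Ent_pF$. Since $\max F\le p(F)/b$, we have
$(F(a)-F(a'))^2\le\frac4b\,p(F)\,(\sqrt{F(a)}-\sqrt{F(a')})^2$. So \eqref{eq:elem} gives
\begin{equation}\label{eq:onesite}
\Ent_pF\le\frac2b\sum_{a,a'}p(a)p(a')\bigl(\sqrt{F(a)}-\sqrt{F(a')}\bigr)^2 .
\end{equation}

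We now define a random move $(x,y)\mapsto(x',y')$ on pairs in the support of $\nu$. If $x_v=y_v$,
do nothing. Otherwise let $U_1,\dots,U_r$ be the components in $H$ of $\{u:x_u\ne y_u\}$, with
$v\in U_1$. Put $\gamma_i=(U_i,x_{U_i},y_{U_i})$ and $I_{ij}=I(\gamma_i,\gamma_j)$. The sets $U_i$
are pairwise separated. Each $\gamma_i$ is admissible at $x$ and at $y$, since $x$ and $y$ agree
on the outside neighbors of $U_i$ in $H$. Join $\gamma_i$ and $\gamma_j$, independently over
pairs, with probability
\[
1-\min\{1,e^{-I_{ij}}\}\le|I_{ij}| .
\]
Let $\Gamma$ be the resulting component of $\gamma_1$, and exchange $x$ and $y$ on $D(\Gamma)$.
Then $x'=x^\Gamma$, both $x'$ and $y'$ lie in the support of $\nu$, and the disagreement set is
unchanged.

This move is reversible for $\nu\otimes\nu$. To see it, fix the index set $J$ of $\Gamma$. In the
product $\nu(x)\nu(y)$, the exchange changes only the weights of edges between $U_i$ and $U_j$
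with $i\in J$ and $j\notin J$. Hence
\[
\nu(x')\nu(y')=\nu(x)\nu(y)\prod_{i\in J,\,j\notin J}e^{-I_{ij}} .
\]
The probability of selecting $J$ is the probability that $J$ is internally connected, multiplied
by $\prod_{i\in J,j\notin J}\min\{1,e^{-I_{ij}}\}$. For the pair $(x',y')$, the numbers $I_{ij}$
are unchanged inside $J$ and negated between $J$ and its complement. Detailed balance therefore
follows from $\min\{1,e^{-I}\}=e^{-I}\min\{1,e^{I}\}$.

Let $(X,Y)\sim\nu\otimes\nu$, so that $(X',Y')\sim\nu\otimes\nu$ as well. The event
$\{X_v=a,Y_v=a'\}$ equals $\{X'_v=a',Y'_v=a\}$. Given this event, $X$ has law
$\nu(\cdot\mid x_v=a)$ and $X'$ has law $\nu(\cdot\mid x_v=a')$. The triangle inequality in $L^2$
gives
\[
\bigl(\sqrt{F(a)}-\sqrt{F(a')}\bigr)^2\le\E\bigl[(g(X)-g(X'))^2\mid X_v=a,\ Y_v=a'\bigr].
\]
Given $(X,Y)$, a particular cluster $\Gamma$ is selected with probability at most $t(\Gamma)$, by
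a union bound over spanning trees. Together with \eqref{eq:onesite}, this yields
\[
\Ent_pF\le\frac2b\,\E\bigl[(g(X)-g(X'))^2\bigr]
\le\frac2b\sum_x\nu(x)\sum_{\substack{\Gamma\in\mathcal K(x)\\ v\in D(\Gamma)\subseteq S}}
t(\Gamma)\bigl(g(x)-g(x^\Gamma)\bigr)^2 .
\]
Average over $\nu$ and sum over $v$ in \eqref{eq:chain}.
\end{proof}

The next proof first bounds the total interaction of a polymer by using the marginal bound. For
single vertices in systems without hard constraints, such an estimate appears in
\cite[Lemma~3.1]{GP26}. The sum over trees is then the usual induction behind the
Koteck\'y--Preiss condition~\cite{KP86}.

\begin{proof}[Proof of Lemma~\ref{lem:trees}]
All polymers in this proof are admissible at $z$. By Lemma~\ref{lem:fiber}(a), a set $U$ carries
at most $b^{-2|U|}$ of them. We claim that every $\gamma=(U,\alpha,\alpha')$ satisfies
\begin{equation}\label{eq:row}
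\sum_\delta|I(\gamma,\delta)|\,(\xi/b^2)^{|\delta|}\le2|\gamma|\log(1/b).
\end{equation}

For a set $U'$ that is connected in $H$ and separated from $U$, let $M(U')$ be the maximum of
$I(\gamma,\delta)$ over polymers $\delta$ on $U'$. Interchanging the two assignments of $\delta$
negates $I$, so $M(U')$ is also the maximum of $|I(\gamma,\delta)|$. Draw $W$ as in
Lemma~\ref{lem:count} for the graph $H$. Let $\mathcal W$ be the family of components of $W$ that
are separated from $U$, and choose a maximizing polymer on each. Let $\beta$ and $\beta'$ be the
unions of their first and of their second assignments. Write $[\alpha,\beta]$ for $z$ overwritten
by $\alpha$ and $\beta$. The four configurations below are feasible, and since the interactions
are pairwise,
\[
\sum_{U'\in\mathcal W}M(U')
=\log\frac{\mu([\alpha,\beta])}{\mu([\alpha',\beta])}
+\log\frac{\mu([\alpha',\beta'])}{\mu([\alpha,\beta'])}
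\le2|U|\log(1/b).
\]
The last step is Lemma~\ref{lem:fiber}(a). Taking expectations and using Lemma~\ref{lem:count},
we get $\sum_{U'}(e(d+1))^{-|U'|}M(U')\le2|U|\log(1/b)$. This implies \eqref{eq:row}, because
$\xi/b^4=1/(e(d+1))$.

Let $Z_k(\gamma)$ be the total weight of trees of distinct polymers with root $\gamma$ and depth
at most $k$. Here each edge has weight $|I|$, and each non-root polymer $\delta$ has weight
$\xi^{|\delta|}$. We show by induction that $Z_k(\gamma)\le b^{-2|\gamma|}$. We have $Z_0=1$.
Decomposing a tree at its root and using \eqref{eq:row},
\[
Z_{k+1}(\gamma)\le\prod_\delta\bigl(1+|I(\gamma,\delta)|\,\xi^{|\delta|}Z_k(\delta)\bigr)
\le\exp\Bigl(\sum_\delta|I(\gamma,\delta)|\,(\xi/b^2)^{|\delta|}\Bigr)\le b^{-2|\gamma|}.
\]
Now root each tree in $t(\Gamma)$ at the polymer containing $u$. By Lemma~\ref{lem:count}, the sum
in the statement is at most
\[
\sum_{\gamma\ni u}(\xi/b^2)^{|\gamma|}
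\le\sum_{U\ni u\text{ connected in }H}(\xi/b^4)^{|U|}\le\frac1{d+1}.\qedhere
\]
\end{proof}

\subsection{Markov Random Fields}

\begin{proof}[Proof of Lemma~\ref{lem:halve}]
We first show, by the variance recursion underlying \cite{AL20,JPV22}, that every pinning $\nu$
with free set $U\ne\emptyset$ satisfies
\begin{equation}\label{eq:localgap}
\Var_\nu h\le2^{|U|-1}\Lambda\sum_{v\in U}\nu[\Var_vh].
\end{equation}
Put $k=|U|$. The claim holds for $k\le\max\{1,\lceil2\eta\rceil\}$ by the definition of $\Lambda$.
For larger $k$, let $\phi_v=\nu(h\mid x_v)$. Since
$\sum_v\Var_\nu\phi_v=\Cov_\nu(h,\sum_v\phi_v)$, Cauchy--Schwarz and \eqref{eq:SI} give
$\sum_v\Var_\nu\phi_v\le(1+\eta)\Var_\nu h$. By the law of total variance and induction,
\[
(k-1-\eta)\Var_\nu h\le\sum_{v\in U}\nu[\Var_{U\setminus\{v\}}h]
\le(k-1)\,2^{k-2}\Lambda\sum_{v\in U}\nu[\Var_vh].
\]
As $k-1-\eta\ge(k-1)/2>0$, this proves \eqref{eq:localgap}.

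Normalize $\mu(h^2)=1$. Generate $S$ in two stages: draw $T$ with density $2\theta$, and then keep
each vertex of $T$ with probability $1/2$. Fix $T$, and let $U$ range over the components of
$G[T]$. By the Markov property, the operators $\mu_U$ are commuting orthogonal projections on
$L^2(\mu)$, and the product of any subfamily is the projection for the union of its sets. Let
$\bar S\supseteq S$ be the union of the components that meet $S$. Then
$\mu[(\mu_Sh)^2]\ge\langle h,\mu_{\bar S}h\rangle_\mu$. The components are missed by $S$
independently, with probabilities $2^{-|U|}$. Therefore
\[
\E[\mu_{\bar S}\mid T]=\prod_U\bigl(\mu_U+2^{-|U|}(\mathrm{Id}-\mu_U)\bigr)=2^{-M_T},
\qquad\text{where }M_T=\sum_U|U|\,(\mathrm{Id}-\mu_U).
\]
Apply Jensen's inequality to the spectral measure of $M_T$ at $h$, and then to $T$. This gives
\[
\psi(1-\theta)\le\log2\cdot\E\langle h,M_Th\rangle_\mu=\log2\cdot\E\sum_U|U|\,\mu[\Var_Uh].
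\]
A connected set $U$ is a component of $T$ with probability at most $(2\theta)^{|U|}$, and
$|U|2^{|U|-1}\le4^{|U|}/4$. By \eqref{eq:localgap} and Lemma~\ref{lem:count},
\[
\psi(1-\theta)\le\frac{\Lambda\log2}4\sum_v\mu[\Var_vh]\sum_{U\ni v\text{ connected}}(8\theta)^{|U|}
\le\frac{\Lambda\log2}{4(\Delta+1)}\,\DD(h)\le4\theta\Lambda\,\DD(h).\qedhere
\]
\end{proof}

\section{Nash Inequalities via Local Spectral Expansion}\label{sec:nash}

In this section we prove Lemma~\ref{lem:nash}. Fix a nonzero $h\ge0$. For $1\le k\le n$ let
\[
a_k=N_k-N_{k-1}\ge0,\qquad R_k=\frac{ka_k}{N_k},
\]
and set $a_0=R_0=0$. Thus $R_k/k$ is the Rayleigh quotient of $h^{(k)}$ for the Dirichlet form of
the down-up walk on $\SC(k)$. Its continuous version is $R(s)=sN'(s)/N(s)$, which satisfies
\begin{equation}\label{eq:psi}
\psi(s)=\int_s^1R(u)\,\frac{du}u .
\end{equation}
Write $p_k=\binom nks^k(1-s)^{n-k}$. Differentiating the Bernstein polynomial $N$ gives
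\begin{equation}\label{eq:bern}
sN'=\sum_{k\ge1}p_k\,ka_k,\quad
(1-s)N'=\sum_{k<n}p_k(n-k)a_{k+1},\quad
s^2N''=\sum_{k\ge2}p_k\,k(k-1)(a_k-a_{k-1}).
\end{equation}

We need three lemmas. The first two make no use of the marginal bound.

\begin{lemma}\label{lem:rayleigh}
In a $(\zeta_0,\dots,\zeta_{n-2})$-local spectral expander, $R_k\ge(1-\zeta_{k-2})R_{k-1}$ for
$2\le k\le n$.
\end{lemma}

\begin{lemma}\label{lem:monotone}
In an $(\eta,b)$-complex, $R(s)/(1-s)^\eta$ is nondecreasing on $(0,1)$.
\end{lemma}

\begin{lemma}\label{lem:start}
In an $(\eta,b)$-complex, $\psi(0)\le2\psi(e^{-L})$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:nash}]
(a) Let $s=1-\theta$ and $R_*=\sup_{0<u\le s}R(u)$. By Lemma~\ref{lem:monotone},
$R(u)\ge(1-u)^\eta R_*$ for $s\le u<1$. Hence \eqref{eq:psi} gives
\[
\psi(s)\ge R_*\,\frac{\theta^{1+\eta}}{1+\eta}
\qquad\text{and}\qquad
\psi(e^{-L})\le\psi(s)+LR_* .
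\]
Put $M=(1+\eta)L\theta^{-1-\eta}$, and note that $M\ge\log8>2$. By Lemma~\ref{lem:start},
$\psi(0)\le2(1+M)\psi(s)\le3M\psi(s)$.

(b) Let $R_*=R_n/\prod_k(1-\zeta_k)$. By Lemma~\ref{lem:rayleigh}, $R_k\le R_*$ for all $k$. Then
$sN'=\sum_kp_kR_kN_k\le R_*N$, so $R(s)\le R_*$ for all $s$. Lemma~\ref{lem:start} and
\eqref{eq:psi} give $\psi(0)\le2LR_*$. Finally $\EE^\vee(h)=N_n-N_{n-1}$, so
$R_n=n\EE^\vee(h)/\pi(h^2)$.
\end{proof}

\subsection{Monotonicity of the Rayleigh Quotient}

The bound on $\E[Y^2]$ in the next proof is the comparison of the up-down and down-up walks from
\cite{KO18,AL20}, where it is used to bound eigenvalues. One application of Cauchy--Schwarz turns
it into a statement about the successive projections of a fixed function.

\begin{proof}[Proof of Lemma~\ref{lem:rayleigh}]
Draw $\tau\sim\pi_k$ and order its elements $i_1,\dots,i_k$ uniformly at random. Let
$Y_j=h^{(k-1)}(\tau\setminus\{i_j\})$ and $Y=\frac1k\sum_jY_j$. The conditional mean of
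$h^{(k)}(\tau)$ given $\tau\setminus\{i_j\}$ is $Y_j$. Hence $\E[h^{(k)}(\tau)\,Y]=N_{k-1}$.

Given $\omega=\tau\setminus\{i_1,i_2\}$, the pair $(i_1,i_2)$ is a stationary step of $P_\omega$.
The function $i\mapsto h^{(k-1)}(\omega\cup\{i\})$ has mean $h^{(k-2)}(\omega)$, and the average
over $\omega$ of its variance is $a_{k-1}$. Therefore
\[
\E[Y_1Y_2]\le N_{k-2}+\zeta_{k-2}\,a_{k-1}=N_{k-1}-(1-\zeta_{k-2})\,a_{k-1}.
\]
It follows that
\[
\E[Y^2]=\frac1kN_{k-1}+\frac{k-1}k\,\E[Y_1Y_2]
\le N_{k-1}\Bigl(1-\frac{(1-\zeta_{k-2})R_{k-1}}k\Bigr).
\]
By Cauchy--Schwarz, $N_{k-1}^2\le N_k\,\E[Y^2]$. Since $N_{k-1}/N_k=1-R_k/k$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
Take $\zeta_{k-2}=\eta/(n-k+1)$ in Lemma~\ref{lem:rayleigh} and multiply by $kN_{k-1}$. Using
$N_{k-1}=N_k-a_k$, we obtain
\[
\frac{(ka_k)^2}{N_k}\le ka_k+k(k-1)(a_k-a_{k-1})+\frac{\eta k}{n-k+1}\,(k-1)a_{k-1}.
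\]
This also holds for $k=1$, since $a_1\le N_1$. Multiply by $p_k$ and sum over $k\ge1$. By
Cauchy--Schwarz and \eqref{eq:bern}, the left side is at least $(sN')^2/N$. On the right, use
\eqref{eq:bern} and the identity $p_k\frac k{n-k+1}=\frac s{1-s}\,p_{k-1}$. The result is
\[
\frac{(sN')^2}N\le sN'+s^2N''+\frac{\eta s}{1-s}\,sN' .
\]
Since $sR'=(sN'+s^2N'')/N-(sN'/N)^2$, this says that $R'\ge-\eta R/(1-s)$.
\end{proof}

\subsection{The Lowest Levels}

The next lemma is a form of the approximate subadditivity of entropy from \cite{CLV21,BCCPSV22},
and we follow their argument. Its constant $K$ enters our results only through $L=\log(2K)$.

\begin{lemma}\label{lem:subadd}
Let $K=4(1+\eta)/b^2$. In an $(\eta,b)$-complex with facets of size $m\ge1$, every $f\ge0$ with
$\pi(f)=1$ satisfies $m\Var_{\pi_1}f^{(1)}\le K\Ent_\pi f$.
\end{lemma}

\begin{proof}
The marginal bound gives $f^{(1)}\le1/b$. On $[0,1/b]$ we have $t\log t-t+1\ge\frac b2(t-1)^2$,
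by comparing second derivatives. Thus
\begin{equation}\label{eq:varent}
\Var_{\pi_1}f^{(1)}\le\frac2b\,\Ent_{\pi_1}f^{(1)}.
\end{equation}
Suppose $m\ge2$, and put $c=2\eta/b$. Using $t\log(t/t')\ge t-t'$, then the bound on
$\lambda_2(P_\emptyset)$, and then \eqref{eq:varent},
\begin{align*}
\Ent_{\pi_2}f^{(2)}-2\Ent_{\pi_1}f^{(1)}
&=\sum_{\{i,j\}}\pi_2(\{i,j\})\,f^{(2)}(\{i,j\})\log\frac{f^{(2)}(\{i,j\})}{f^{(1)}(i)f^{(1)}(j)}\\
&\ge1-\langle f^{(1)},P_\emptyset f^{(1)}\rangle_{\pi_1}
\ge-\frac\eta{m-1}\Var_{\pi_1}f^{(1)}\ge-\frac c{m-1}\Ent_{\pi_1}f^{(1)}.
\end{align*}
The inequality between the first and last expressions is homogeneous in $f$, and its analogue
holds in every link. Let $e_j=\Ent_{\pi_{j+1}}f^{(j+1)}-\Ent_{\pi_j}f^{(j)}$. By the chain rule,
the entropies at levels one and two of the link of $\tau\sim\pi_j$ have means $e_j$ and
$e_j+e_{j+1}$. Hence $(m-j-1)e_{j+1}\ge(m-j-1-c)e_j$ for $j\le m-2$.

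We claim that $(1+c)\sum_{i=j}^{m-1}e_i\ge(m-j)e_j$. This is clear for $j=m-1$, which also covers
$m=1$. If it holds for $j+1$, then
\[
(1+c)\sum_{i=j}^{m-1}e_i\ge(1+c)e_j+(m-j-1)e_{j+1}\ge(m-j)e_j .
\]
At $j=0$ the claim reads $m\Ent_{\pi_1}f^{(1)}\le(1+c)\Ent_\pi f$. Now use \eqref{eq:varent} and
$\frac2b(1+c)\le K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
Let $k<n$. For each $\tau\in\SC(k)$ with $h^{(k)}(\tau)>0$, apply Lemma~\ref{lem:subadd} and
\eqref{eq:elem} to $h/h^{(k)}(\tau)$ in the link of $\tau$. On the other links $h$ vanishes.
Summing with weights $\pi_k(\tau)h^{(k)}(\tau)^2$ and using Jensen's inequality,
\[
(n-k)a_{k+1}\le K\sum_\tau\pi_k(\tau)\,h^{(k)}(\tau)^2\log\frac{\pi_\tau(h^2)}{h^{(k)}(\tau)^2}
\le KN_k\log\frac{N_n}{N_k}.
\]
The function $t\mapsto t\log(N_n/t)$ is concave and vanishes at $N_n$. So \eqref{eq:bern} gives
$(1-s)N'\le KN\psi$, that is, $\psi'\ge-K\psi/(1-s)$. Therefore
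$\psi(s)\ge(1-s)^K\psi(0)\ge(1-Ks)\psi(0)$. Take $s=1/(2K)=e^{-L}$.
\end{proof}

\section{Entropy Inequalities via Nash Inequalities}\label{sec:entropy}

To prove Theorem~\ref{thm:block} we test the Nash inequality on typical sets of a tensor power.
This way of reaching entropy inequalities goes back to Ahlswede and G\'acs~\cite{AG76}. It works
here because the constant in Lemma~\ref{lem:nash}(a) does not depend on $n$.

\begin{proof}[Proof of Theorem~\ref{thm:block}]
We may assume $\mu(f)=1$. Put $E_0=\Ent f$, $E_1=\E_\theta\,\mu[\Ent_Sf]$ and
$C=3(1+\eta)L\theta^{-1-\eta}\ge1$. Let $\bar\mu=\mu^{\otimes r}$, on the vertex set $V\times[r]$,
and let $F=f^{\otimes r}$. Pinnings of $\bar\mu$ are products of pinnings of $\mu$. So $\bar\mu$
is $b$-marginally bounded and $\eta$-spectrally independent.

Draw $X$ from the distribution $F\bar\mu$, and independently draw $S\subseteq V\times[r]$ with
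density $\theta$. Then $\log F(X)$ and $\log(F/\bar\mu_SF)(X)$ are sums of $r$ i.i.d.\ bounded
variables, with means $E_0$ and $E_1$ respectively. Fix $\varepsilon>0$. For large $r$, with
probability at least $1/2$,
\[
F(X)\ge e^{r(E_0-\varepsilon)}\qquad\text{and}\qquad(F/\bar\mu_SF)(X)\le e^{r(E_1+\varepsilon)}.
\]
Let $B=\{F\ge e^{r(E_0-\varepsilon)}\}$ and $h=\sqrt F\,\one_B$. For this function $N(1)\le1$.
Since $h\le e^{-r(E_0-\varepsilon)/2}F$, we also have $N(0)\le e^{-r(E_0-\varepsilon)}$. As
$\bar\mu[\bar\mu_SF]=1$, Cauchy--Schwarz gives
\[
\sqrt{N(1-\theta)}\ge\E_\theta\,\bar\mu\bigl[(\bar\mu_Sh)\sqrt{\bar\mu_SF}\bigr]
=\E_\theta\,\bar\mu\bigl[h\sqrt{\bar\mu_SF}\bigr]
=\E\Bigl[\one_B(X)\sqrt{(\bar\mu_SF/F)(X)}\Bigr]\ge\tfrac12e^{-r(E_1+\varepsilon)/2}.
\]
Lemma~\ref{lem:nash}(a) for $\bar\mu$ says that $N(1-\theta)\le N(1)^{1-1/C}N(0)^{1/C}$. Thus
\[
\tfrac14e^{-r(E_1+\varepsilon)}\le e^{-r(E_0-\varepsilon)/C}.
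\]
Letting $r\to\infty$ and then $\varepsilon\to0$ gives $E_0\le CE_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slice}]
Taking $h=1+\varepsilon g$ and letting $\varepsilon\to0$ gives $\Var_\pi g\le C\EE(g)$.

Next let $g\ge0$ with $\pi(g^2)=1$, and put $g_j=\min\{(g-2^j)_+,2^j\}$ for $j\ge1$. Since
$\sum_j|g_j(x)-g_j(y)|\le|g(x)-g(y)|$, we have $\sum_j\EE(g_j)\le\EE(g)$. By Cauchy--Schwarz and
Markov's inequality, $\pi(g_j)^2\le\pi(g>2^j)\,\pi(g_j^2)\le4^{-j}\pi(g_j^2)$. The hypothesis
therefore gives $\pi(g_j^2)\log4^j\le C\EE(g_j)$. Where $2^{j+1}\le g<2^{j+2}$, we have
$g^2\le16g_j^2=16\cdot4^j$. Hence, pointwise,
\[
g^2\log g^2\le g^2\log16+16\sum_{j\ge1}g_j^2\log4^j .
\]
Take expectations. By homogeneity and $\EE(|g|)\le\EE(g)$, every real $g$ satisfies
\[
\Ent_\pi(g^2)\le16\,C\EE(g)+\pi(g^2)\log16 .
\]
Apply this to $g-\pi(g)$, and use \eqref{eq:rothaus} and the variance bound. The resulting
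constant is $(18+\log16)C\le21C$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{sec:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
By Cauchy--Schwarz, every distribution on $m$ vertices is $(m-1)$-spectrally independent.

(i) Let $m=\lfloor\eta\rfloor+1$, and define $J>0$ by $e^{-2J(m-1)}=b/(1-b)$. Consider the Ising
model $\mu(x)\propto e^{JM(x)^2/2}$ on $\{\pm1\}^m$, where $M(x)=\sum_vx_v$. It is
$\eta$-spectrally independent. Given all other spins, each spin has probability at least $b$, so
by averaging $\mu$ is $b$-marginally bounded. Comparing with the all-plus configuration,
\[
\mu(|M|\le1)\le2^me^{-J(m^2-1)/2}\le(32b)^{(m+1)/4}\le(32b)^{(1+\eta)/4}.
\]
Let $g=\one\{M>0\}$. The configurations with $M=0$ have the least weight and form at most half of
the cube. By symmetry, $\mu(g)\in[1/4,1/2]$ and $\Var g\ge3/16$. Every edge of the cube along
which $g$ changes has an endpoint with $|M|\le1$, so $\DD(g)\le m\,\mu(|M|\le1)$. Hence
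$\DD(g)/\Var g\le6(1+\eta)(32b)^{(1+\eta)/4}$. Adding independent copies of the system changes
neither this ratio nor $b$ and $\eta$.

(ii) Let $\mu$ be uniform on the two constant configurations of $1+\eta$ bits. It is
$\frac12$-marginally bounded and $\eta$-spectrally independent. Since $\Ent_Sf=0$ unless $S=V$, we
have $\E_\theta\,\mu[\Ent_Sf]=\theta^{1+\eta}\Ent f$.

(iii) On the path $1,\dots,n$, take spins in $\{0,1\}$ with the constraints $x_i\ge x_{i+1}$ and
weight $25^{-t}$, where $t=\sum_ix_i$. Every feasible configuration has probability at least
$b=25^{-n-1}$, so $\mu$ is $b$-marginally bounded. A pinning restricts $t$ to an interval. Let
$w_i$ be the probability that $x_i=1$ in such a pinning. If $i<j$ and neither spin is determined,
then $w_j\le25^{i-j}w_i$, and the correlation of $x_i$ and $x_j$ is
\[
\sqrt{\frac{w_j(1-w_i)}{w_i(1-w_j)}}\le5^{i-j}.
\]
The off-diagonal row sums of the correlation matrix are thus at most $1/2$. So \eqref{eq:SI}
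holds with $\eta=1/2$, and $\Lambda=1$.

Let $f=\one\{t=n\}/\mu(t=n)$. Then $\Ent f\ge n\log25\ge\frac12\log(1/b)$. If $r$ is the length of
the longest final segment of the path contained in $S$, then
$\mu[\Ent_Sf]=\log\sum_{i=0}^r25^i\le r\log26$. Therefore $\E_{1/2}\,\mu[\Ent_Sf]\le\log26$, and
$\DD(\sqrt f)\le\sum_v\mu[\Ent_vf]=\log26$. Since $2\log26<7$, both claims follow.
\end{proof}

\section{Open Problems}\label{sec:open}

\begin{itemize}
\item With hard constraints and unbounded degree, Theorem~\ref{thm:main} gives
$((1+\eta)/b)^{O(1+\eta)}$, while our lower bound is $b^{-\Omega(\eta)}$. Can the factor
$(1+\eta)^{O(\eta)}$ be removed?
\item Guo and Pan~\cite{GP26} factorize entropy into arbitrary weighted blocks, whereas we treat
single vertices and independently sampled blocks. Does their inequality hold with a constant that
is polynomial in $1/b$ for each fixed $\eta$, uniformly in the number of spins?
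\end{itemize}

\end{document}
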